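\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}_{h,\tau}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Saturation and Locking: the Sharp $L^2$ Order of Fully Finite Element Schemes for Space-fractional Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear finite elements in space and time are often observed to converge with the saturation order two for Riesz space-fractional diffusion equations. This paper examines whether that order really holds. Let the largest and smallest orders of the spatial derivatives be $2\beta$ and $2\gamma$, with $1/2<\gamma\le\beta<1$, and let the domain be a convex polytope in at most three dimensions. For smooth solutions we prove the $L^2$ error bound $O(h^{2(2-\beta)/(2-\gamma)}+\tau^2)$ on all shape-regular spatial meshes and all temporal partitions. The exponent is sharp: on a square with $\beta>\gamma$, every nonzero smooth solution attains it on some quasi-uniform family of meshes. The uniform triangulation of the square is an exception, on which we prove order two for smooth solutions. When $\beta=\gamma$, we also prove order $2-\varepsilon$ on graded meshes for solutions with boundary singularities and $H^1$ elliptic data. This case includes the integral fractional Laplacian, for which the earlier order in two dimensions was $3/2$.
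\end{abstract}

\section{Introduction}

Transport by long jumps leads to diffusion equations with fractional derivatives in space \cite{MK}, and in an anisotropic medium the order can depend on the direction. The standard two-dimensional space-fractional diffusion equation (SFDE) is
\begin{align}
&\frac{\partial u}{\partial t}=K_1\frac{\partial^{2\beta}u}{\partial|x_1|^{2\beta}}+K_2\frac{\partial^{2\gamma}u}{\partial|x_2|^{2\gamma}}+f\quad\text{in }\Omega\times(0,T],\label{eq:sfde}\\
&u=0\ \text{ outside }\Omega,\qquad u(\cdot,0)=u_0.\label{eq:bc}
\end{align}
Here $K_1,K_2>0$, and the Riesz derivative $\partial^{2s}/\partial|x_i|^{2s}$ has the symbol $-|\xi_i|^{2s}$. Both orders lie between one and two, and we label the axes so that $1/2<\gamma\le\beta<1$.

Finite element (FE) methods for such equations were developed on intervals \cite{ER}, rectangles \cite{BTY} and irregular convex domains \cite{YY}. Yue, Shu, Xu, Bu and Pan \cite{Yue} discretized \eqref{eq:sfde}--\eqref{eq:bc} by linear elements in space and time and solved the resulting system by multigrid reduction in time. On uniform triangulations they found numerically that the $L^2$ error has the saturation order $O(h^2+\tau^2)$, even for $(\beta,\gamma)=(0.95,0.65)$. Second order has also been reported in computations on unstructured meshes \cite{FLT}.

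The available theory does not explain these observations. The energy estimates of \cite{BTY,YY} have order $2-\beta$ for linear elements. The optimal $L^2$ estimate of \cite{ER} assumes full regularity of the dual problem, which fails because of singularities at the boundary \cite{JLPR,RS}. More is known for the integral fractional Laplacian $(-\Delta)^s$ \cite{AB,BLN,FKM}, but for $s>1/2$ the standard duality argument gains only half an order. Up to logarithms, it gives $h^{5/2-s}$ for smooth solutions, and $h^{3/2}$ for singular solutions on planar graded meshes \cite[Section 3.3]{BLN}. The gap between $h^{3/2}$ and $h^2$ is pointed out in \cite[Remark 3.11]{BLN}. The recent maximum-norm analysis in \cite{LW} concerns $s\le1/2$. We know of no sharp $L^2$ estimate for $\beta\ne\gamma$.

Our aim is to find the true order. Set
\begin{equation}\label{eq:kappa}
\kappa=\frac{2-\beta}{2-\gamma}\in\Big(\frac23,1\Big].
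\end{equation}
We prove four results. The upper bounds hold on arbitrary temporal partitions.
\begin{enumerate}
\item On a convex polytope, for solutions with bounded second spatial derivatives and enough regularity in time, the error is $O(h^{2\kappa}+\tau^2)$ on all shape-regular meshes (Theorem \ref{thm:general}). This is the saturation order if $\beta=\gamma$.
\item If $\beta>\gamma$, the saturation order is false in general. For \emph{every} nonzero smooth solution of \eqref{eq:sfde}--\eqref{eq:bc} on a square, there is a quasi-uniform family of meshes on which the error has exactly the order $h^{2\kappa}$ when $\tau\le h$ (Theorem \ref{thm:lock}). The aspect ratio of the elements depends on the solution but not on $h$. For $(\beta,\gamma)=(0.95,0.65)$ the order is $14/9$.
\item On the uniform triangulations of \cite{Yue}, solutions with four bounded spatial derivatives are approximated to $O(h^2+\tau^2)$ for all $\beta,\gamma$ (Theorem \ref{thm:uniform}). This proves the rate observed there. For $\beta>\gamma$ that rate is a superconvergence effect.
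\item For a single order $s>1/2$ on a convex polytope, the usual graded meshes give $O(h^{2-\varepsilon}+\tau^2)$ for solutions with boundary singularities, provided the elliptic data lie in $H^1$ (Theorem \ref{thm:graded}). For such data on convex polygons, this closes the gap in \cite{BLN} up to $\varepsilon$.
\end{enumerate}

The upper bounds rest on the stability of the Ritz projection in norms weighted by a quotient of two supersolutions. Weighted norms and superapproximation are classical \cite{NS,RSc}, and superapproximation is used for the fractional Laplacian in \cite{BLN,FKM}. Our coercivity identity is a two-function form of the ground state representation behind fractional Hardy inequalities \cite{BD,FS}. For second-order equations, optimal $L^2$ rates without full dual regularity appear in \cite{HMW}. The lower bound is a locking effect in the sense of \cite{BS}, although the equation has no small parameter. Layered meshes were used to prove sharpness for a transport problem in \cite{Pet}.

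Section 2 describes the scheme and reduces its error to that of the Ritz projection. Section 3 contains the weighted analysis and the upper bounds. Section 4 constructs the locking meshes, and Section 5 summarizes the results and their limits.

\section{Space-time FE discretization for SFDEs}

Let $\Omega\subset\R^n$, $n\le3$, be a bounded convex polytope. Functions on $\Omega$ are extended by zero, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the $L^2$ inner product and norm. We write $\dist(x)=\dist(x,\partial\Omega)$ and $Y^k=W^{k,\infty}(\Omega)\cap H_0^1(\Omega)$. The constants in $\lesssim$ and $\approx$ depend only on $\Omega$, $T$, the operator, the shape regularity of the mesh and any fixed exponents.

\begin{definition}[Operator and energy space]\label{def:op}
Let $\Sigma\subset(1/2,1)$ be finite, with maximum $\beta$ and minimum $\gamma$. For $s\in\Sigma$ let $\mu_s$ be a finite positive measure on the unit sphere, and assume that $\sum_s\mu_s$ is not supported in a hyperplane through the origin. Let $L$ be the operator on $\R^n$ with symbol
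\[
m(\xi)=\sum_{s\in\Sigma}\int|\omega\cdot\xi|^{2s}\,d\mu_s(\omega).
\]
With $c_s=\Gamma(1+2s)\sin(\pi s)/\pi$, define measures $J_x$ by
\[
\int F(y)\,J_x(dy)=\sum_s c_s\int\!\!\int_\R F(x+r\omega)|r|^{-1-2s}\,dr\,d\mu_s(\omega).
\]
The measure $dJ=J_x(dy)\,dx$ is symmetric in $x$ and $y$. The operator and its bilinear form are
\[
Lv(x)=\mathrm{p.v.}\!\int(v(x)-v(y))J_x(dy),\qquad
a(u,v)=\frac12\iint(u(x)-u(y))(v(x)-v(y))\,dJ.
\]
Put $\|v\|_a^2=a(v,v)=\int m|\hat v|^2d\xi$ and $X=\{v\in L^2(\Omega):\|v\|_a<\infty\}$.
\end{definition}

\begin{remark}
Point masses $K_1$ and $K_2$ at the two coordinate vectors give \eqref{eq:sfde}, and $a$ is then the spatial form used in \cite{BTY,Yue}. A single order with a suitable uniform measure gives $(-\Delta)^s$.
\end{remark}

Jumps longer than the diameter of $\Omega$ show that $\|v\|\lesssim\|v\|_a$, so $X$ is a Hilbert space. By homogeneity and compactness,
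\begin{equation}\label{eq:symbol}
\min(|\xi|^{2\beta},|\xi|^{2\gamma})\lesssim m(\xi)\lesssim|\xi|^{2\beta}+|\xi|^{2\gamma}.
\end{equation}
Consequently
\begin{equation}\label{eq:interp0}
\|\zeta\|_a\lesssim\eta^{1-\beta}\|\nabla\zeta\|+\eta^{-\beta}\|\zeta\|\qquad(\zeta\in H_0^1(\Omega),\ 0<\eta\le1).
\end{equation}

Take a conforming shape-regular mesh of simplices $S$ with diameters $h_S$. Let $X_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation, and $R_h$ the $a$-orthogonal (Ritz) projection onto $X_h$. We consider two classes of meshes, always with a sufficiently small parameter $h$:
\begin{itemize}
\item[(U)] $h_S\le h$ for all $S$;
\item[(G)] $\beta=\gamma$, and $h_S\le h\,(\dist(S,\partial\Omega)+h^2)^{1/2}$ for all $S$.
\end{itemize}
In two dimensions there are meshes of class (G) with $O(h^{-2}|\log h|)$ vertices \cite[(3.12)--(3.13)]{BLN}.

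The exact solution satisfies $(u_t,v)+a(u,v)=\langle f,v\rangle$ for $v\in X$. Let $0=t_0<\dots<t_N=T$, $\tau_k=t_k-t_{k-1}$ and $\tau=\max_k\tau_k$. Write $u^k=u(t_k)$ and $\bar v^k=(v^k+v^{k-1})/2$. Piecewise linear trial functions and piecewise constant test functions in time give the scheme of \cite{Yue}: find $U^k\in X_h$ such that
\begin{equation}\label{eq:scheme}
(U^k-U^{k-1},v)+\tau_k\,a(\bar U^k,v)=\int_{t_{k-1}}^{t_k}\langle f,v\rangle\,dt\qquad(v\in X_h).
\end{equation}
We let $U^0$ be the $L^2$ projection of $u_0$, and we study $\Err=\max_k\|u^k-U^k\|$. The following reduction is standard; compare \cite{Th}.

\begin{lemma}\label{lem:reduce}
Let $u\in H^2(0,T;X)$ and $\Xi^k=U^k-R_hu^k$. On every temporal partition,
\[
\Err+\Big(\sum_k\tau_k\|\bar\Xi^k\|_a^2\Big)^{1/2}\lesssim\|u-R_hu\|_{H^1(0,T;L^2)}+\tau^2\|u_{tt}\|_{L^2(0,T;X)}.
\]
\end{lemma}

\begin{proof}
For $v\in X_h$,
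\[
(\Xi^k-\Xi^{k-1},v)+\tau_ka(\bar\Xi^k,v)=\int_{t_{k-1}}^{t_k}(u_t-R_hu_t,v)\,dt+a\Big(\int_{t_{k-1}}^{t_k}u\,dt-\tau_k\bar u^k,v\Big).
\]
The quadrature error in the last term has $X$-norm at most $\tau_k^{5/2}\|u_{tt}\|_{L^2(t_{k-1},t_k;X)}$. Take $v=\bar\Xi^k$, use $\|v\|\lesssim\|v\|_a$ and Young's inequality, and sum over $k$. Since $\|\Xi^0\|\le\|u_0-R_hu_0\|$, the claim follows.
\end{proof}

If $u_0\in Y^2$, the choice $U^0=I_hu_0$ adds only $O(h^2)$ to this bound.

\section{Weighted stability and error analysis}

\subsection{The weights}

Write $\Omega=\{x:\ell_i(x)>0\text{ for all }i\}$, with one affine function $\ell_i$ of unit gradient for each facet. Then $\dist=\min_i\ell_i$ in $\Omega$. The order seen across facet $i$ is
\[
\sigma_i=\max\{s\in\Sigma:b_{s,i}>0\},\qquad b_{s,i}=\int|\omega\cdot\nabla\ell_i|^{2s}d\mu_s(\omega).
\]
Given numbers $\rho_i\in(0,1]$, put
\[
\lambda_i=\ell_i+\rho_i,\qquad\Omega_\rho=\{\lambda_i>0\text{ for all }i\},\qquad d=\min_i\lambda_i,\qquad V=\sum_i\lambda_i^{-2\sigma_i}.
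\]
The polytopes $\Omega_\rho$ are uniformly bounded, and all constants in this subsection are independent of the $\rho_i$. In particular $d^{-2\gamma}\lesssim V\lesssim d^{-2\beta}$ in $\Omega_\rho$.

For $x\in\Omega_\rho$ write $\nu_i=\lambda_i(y)/\lambda_i(x)$. A pair $(x,y)$ is \emph{near} if $x,y\in\Omega_\rho$ and $1/2\le\nu_i\le2$ for all $i$. All other pairs are \emph{far}. The corresponding sets $\cN$ and $\cF$ are symmetric, and their sections are denoted by $\cN_x$ and $\cF_x$. A pair with $x\in\Omega_\rho$ and $|x-y|\le d(x)/2$ is near.

If $G\ge0$ and $G(1)=0$, a change of variables gives
\begin{equation}\label{eq:scale}
\int G(\nu_i)J_x(dy)=\sum_sc_sb_{s,i}\lambda_i(x)^{-2s}\int_\R G(1+r)|r|^{-1-2s}dr.
\end{equation}
Hence, for $x\in\Omega_\rho$,
\begin{equation}\label{eq:V}
J_x(\R^n\setminus\Omega_\rho)\gtrsim V(x),\qquad J_x(\cF_x)\lesssim\int\min\Big(1,\sum_i|1-\nu_i|^2\Big)J_x(dy)\lesssim V(x).
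\end{equation}
The first bound yields the Hardy inequality $\int Vv^2\lesssim\|v\|_a^2$ on $X$.

Call a function on $\Omega_\rho$ \emph{tame} if it is a function of the variables $\log\lambda_i$ with uniformly bounded first and second derivatives. A tame $g$ satisfies $|D^kg|\lesssim d^{-k}$ for $k=1,2$. On near pairs it also satisfies
\begin{equation}\label{eq:tame}
|g(y)-g(x)|\lesssim\sum_i|1-\nu_i|,\qquad|g(y)-g(x)-\nabla g(x)\cdot(y-x)|\lesssim\sum_i|1-\nu_i|^2.
\end{equation}

Fix $\theta\in(0,1)$ and a constant $M_0\ge1$. In $\Omega_\rho$ define
\[
\psi=\sum_i\lambda_i^{-\theta(1-\sigma_i)},\qquad\varphi=\Big(M_0+\sum_i\lambda_i^{-\sqrt\theta\,\sigma_i}\Big)^{-\sqrt\theta},\qquad W=\frac\psi\varphi,
\]
and set $\varphi=\psi=0$ outside $\Omega_\rho$.

\begin{lemma}\label{lem:weights}
The constant $M_0$ can be chosen so that the following hold in $\Omega_\rho$.
\begin{itemize}
\item[(a)] $L\psi\ge0$ and $L\varphi\gtrsim V\varphi$.
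\item[(b)] Each $g\in\{\varphi,\psi,W,1/W\}$ satisfies $g(x)\approx g(y)$ on $\cN$, $|D^kg|\lesssim d^{-k}g$ for $k=1,2$, and $\int_{\cN_x}|g(x)-g(y)|^2J_x(dy)\lesssim V(x)g(x)^2$.
\item[(c)] $\int_{\cF_x}g(y)J_x(dy)\lesssim V(x)g(x)$ for $g\in\{\varphi,\psi\}$.
\item[(d)] $d^{-\theta}\lesssim W\lesssim V$ and $\int_\Omega W\lesssim1$. If $\beta=\gamma$, then $W\approx d^{-\theta}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The classical formulas for the left and right derivatives of a power \cite{SKM} give, for $t>0$ and $-1<p<2s$,
\[
(-\partial_t^2)^st_+^p=C(s,p)\,t^{p-2s},\qquad C(s,p)=\pi^{-1}\Gamma(1+p)\Gamma(2s-p)\sin\pi(s-p).
\]
Here $t_+^p=0$ for $t\le0$. Thus $L(\lambda_i)_+^p=\sum_sb_{s,i}C(s,p)\lambda_i^{p-2s}$ for $|p|<1$, and $C(s,p)>0$ for $s-1<p<s$. If $p=-\theta(1-\sigma_i)$, all terms are nonnegative. Setting this power to zero outside $\Omega_\rho$ can only increase its image under $L$ inside $\Omega_\rho$. So $L\psi\ge0$.

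Next put $p_i=\sqrt\theta\,\sigma_i$, $g_i=(\lambda_i)_+^{p_i}$, $g_0=M_0^{-1}\mathbf 1_{\Omega_\rho}$ and $\Phi=(\sum_{i\ge0}1/g_i)^{-1}$, so that $\varphi=\Phi^{\sqrt\theta}$. The Cauchy--Schwarz inequality gives $\Phi(y)\le\Phi(x)^2\sum_{i\ge0}g_i(y)/g_i(x)^2$, with equality at $y=x$. Therefore
\[
\Phi^{-2}L\Phi\ge M_0J_x(\R^n\setminus\Omega_\rho)+\sum_{i\ge1}\sum_sb_{s,i}C(s,p_i)\lambda_i^{-p_i-2s}.
\]
Each inner sum is bounded below on $0<\lambda_i<\infty$, because its most singular term, $s=\sigma_i$, is positive. By \eqref{eq:V}, $L\Phi\ge0$ for a large $M_0$. Finally, concavity gives
\[
\varphi(y)\le\varphi(x)+\sqrt\theta\,\frac{\varphi(x)}{\Phi(x)}(\Phi(y)-\Phi(x))-(1-\sqrt\theta)\varphi(x)\mathbf 1_{y\notin\Omega_\rho}.
\]
Hence $L\varphi\ge(1-\sqrt\theta)\varphi\,J_x(\R^n\setminus\Omega_\rho)\gtrsim V\varphi$.

(b) The logarithms of these functions are tame. Use \eqref{eq:V} and \eqref{eq:tame}.

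(c) For $y\in\Omega_\rho$ we have $\psi(y)/\psi(x)\le\max_i\nu_i^{-\theta(1-\sigma_i)}$ and $\varphi(y)/\varphi(x)\le\max(1,\max_i\nu_i^{\theta\sigma_i})$. Either ratio is therefore at most $2+\sum_iG_i(\nu_i)$, where $G_i(\nu)=\nu_+^p\mathbf 1_{\nu\notin[1/2,2]}$ for some $|p|<1$. The integrals in \eqref{eq:scale} are finite for these $G_i$, since $2s>1$.

(d) We have $W\approx\sum_{i,j}\lambda_i^{-\theta(1-\sigma_i)}\lambda_j^{-\theta\sigma_j}$, which gives the pointwise bounds. The terms with $i=j$ are at most $\ell_i^{-\theta}$ in $\Omega$. If the two normals are independent, use $\ell_i,\ell_j$ as coordinates and note that both exponents are less than one. If the normals are opposite, $\ell_i+\ell_j$ is a positive constant. In all cases the integral over $\Omega$ is uniformly bounded.
\end{proof}

For $w\in\{W,1/W,1\}$ and $v\in X$ define
\[
\nn{v}_w^2=\iint_{\cN}w(x)(v(x)-v(y))^2dJ+\int_\Omega wVv^2.
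\]
By \eqref{eq:V}, $\nn v_1\approx\|v\|_a$. Lemma \ref{lem:weights}(b) then gives
\begin{equation}\label{eq:loc}
\Big(\inf_{\supp v}w\Big)\|v\|_a^2\lesssim\nn v_w^2\lesssim\Big(\sup_{\supp v}w\Big)\|v\|_a^2,\qquad\nn{wv}_{1/w}\lesssim\nn v_w.
\end{equation}

\begin{lemma}\label{lem:coercive}
For $w\in\{W,1/W\}$ and $u,v\in X$,
\[
|a(u,v)|\lesssim\nn u_w\nn v_{1/w},\qquad a(v,wv)\gtrsim\nn v_w^2.
\]
\end{lemma}

\begin{proof}
We take $w=W$. For $w=1/W$, exchange $\varphi$ and $\psi$.

The near part of $a(u,v)$ is bounded by the Cauchy--Schwarz inequality. The far part is at most $\iint_\cF(|u(x)v(x)|+|u(x)v(y)|)\,dJ$. Its first term is $\lesssim\int V|uv|$. By Lemma \ref{lem:weights}(c), the square of its second term is at most
\[
\iint_\cF u(x)^2\frac{\psi(y)}{\varphi(x)}dJ\ \iint_\cF v(y)^2\frac{\varphi(x)}{\psi(y)}dJ\lesssim\int WVu^2\int W^{-1}Vv^2.
\]
This proves continuity.

For coercivity write $v=\varphi F$ with $F=0$ outside $\Omega$, so that $Wv=\psi F$. Expanding the products gives
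\begin{equation}\label{eq:ground}
a(\varphi F,\psi F)=\frac12\iint\psi(x)\varphi(y)(F(x)-F(y))^2dJ+\frac12\int_\Omega F^2(\varphi L\psi+\psi L\varphi).
\end{equation}
To justify this, first remove the pairs with $|x-y|<\epsilon$, which makes all terms integrable. Then let $\epsilon\to0$, using that $\varphi$ and $\psi$ are smooth and positive near $\overline\Omega$.

By Lemma \ref{lem:weights}(a), the last term in \eqref{eq:ground} is $\gtrsim\int WVv^2$. On $\cN$ we have $W(x)\varphi(y)^2\approx\psi(x)\varphi(y)$ and
\[
v(x)-v(y)=\varphi(y)(F(x)-F(y))+F(x)(\varphi(x)-\varphi(y)).
\]
By Lemma \ref{lem:weights}(b), the two terms in \eqref{eq:ground} therefore also control the double integral in $\nn v_W^2$.
\end{proof}

\subsection{Stability of the Ritz projection}

We now tie the $\rho_i$ to the mesh and introduce a mesh function $\hbar$. Let $\Lambda\ge2$ be a constant.
\begin{itemize}
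\item In case (U), put $\hbar=h$. Set $\rho_i=\Lambda h$ if $\sigma_i=\beta$, and $\rho_i=\Lambda h^{1-\beta+\gamma}$ otherwise.
\item In case (G), put $\rho_i=\Lambda^2h^2$ and $\hbar=h\,d^{1/2}$.
\end{itemize}
In both cases $h_S\le\hbar\le d/\Lambda$ on $S$. In particular, any two points of an element form a near pair.

\begin{lemma}\label{lem:interp}
Let $w\in\{W,1/W\}$, and let $u\in C(\overline\Omega)\cap H_0^1(\Omega)$ belong to $H^2(S)$ for every $S$. With a constant independent of $\Lambda$,
\[
\nn{u-I_hu}_w^2\lesssim\sum_Sh_S^2\int_Sw\,\hbar^{2-2\beta}|D^2u|^2.
\]
\end{lemma}

\begin{proof}
By the usual estimates on each element, it suffices to prove that
\[
\nn\zeta_w^2\lesssim\int w\,(\hbar^{2-2\beta}|\nabla\zeta|^2+\hbar^{-2\beta}\zeta^2)\qquad(\zeta\in H_0^1(\Omega)).
\]
Note that $V\lesssim\hbar^{-2\beta}$ in $\Omega$. Along the segment joining a near pair, $w$ and $\hbar$ vary by a bounded factor. For near pairs with $|x-y|>\hbar(x)$, bound $\zeta(x)$ and $\zeta(y)$ separately and use $J_0\{|q|>r\}\lesssim r^{-2\beta}$. For the other near pairs put $q=y-x$ and use
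\[
|\zeta(x+q)-\zeta(x)|^2\le|q|^2\int_0^1|\nabla\zeta(x+tq)|^2dt,\qquad\int_{|q|\le r}|q|^2J_0(dq)\lesssim r^{2-2\beta},
\]
with $x+tq$ as the new variable. Both bounds on $J_0$ hold for $r\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:stable}
The constant $\Lambda$ can be chosen so that, for $w\in\{W,1/W\}$, $u\in X$ and $v_h\in X_h$,
\[
\nn{R_hu-v_h}_w\lesssim\sup_{0\ne v\in X_h}\frac{a(u-v_h,v)}{\nn v_{1/w}}\lesssim\nn{u-v_h}_w.
\]
In particular, $\nn{u-R_hu}_w\lesssim\inf_{v_h\in X_h}\nn{u-v_h}_w$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:super}
\nn{wv-I_h(wv)}_{1/w}\lesssim\Lambda^{\beta-1}\nn v_w\qquad(v\in X_h).
\end{equation}
Since $D^2v=0$ on each element, Lemmas \ref{lem:weights}(b) and \ref{lem:interp} bound the square of the left side by a constant times $\sum_SE_S$, where
\[
E_S=h_S^2\int_Sw\,\hbar^{2-2\beta}(d^{-2}|\nabla v|^2+d^{-4}v^2).
\]
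For each $S$ choose $i$ such that $d\approx\lambda_i$ on $S$. If $\sigma_i=\beta$, then $V\gtrsim d^{-2\beta}$ on $S$. The standard inverse inequality gives
\[
E_S\lesssim\int_S(\hbar/d)^{2-2\beta}wVv^2\le\Lambda^{2\beta-2}\int_SwVv^2.
\]
If $\sigma_i<\beta$, we are in case (U) and $d\gtrsim\Lambda h^{1-\beta+\gamma}$ on $S$. Definition \ref{def:op} implies $\int_{|q|\le r}(\xi\cdot q)^2J_0(dq)\gtrsim r^{2-2\gamma}|\xi|^2$ for $r\le1$. Applying this with $\xi=\nabla v$ in the ball inscribed in $S$, we get
\[
h_S^{2-2\gamma}\int_Sw|\nabla v|^2\lesssim B_S:=\iint_{S\times S}w(x)(v(x)-v(y))^2dJ.
\]
Since $V\gtrsim d^{-2\gamma}$ and $2-\beta\ge(1-\beta+\gamma)(2-\gamma)$,
\[
E_S\lesssim\sup_S\frac{h^{2(1-\beta+\gamma)}}{d^2}\,B_S+\sup_S\frac{h^{4-2\beta}}{d^{4-2\gamma}}\int_SwVv^2\lesssim\Lambda^{-2}\Big(B_S+\int_SwVv^2\Big).
\]
Summing over $S$ proves \eqref{eq:super}.

For large $\Lambda$, Lemma \ref{lem:coercive}, \eqref{eq:loc} and \eqref{eq:super} give $a(v,I_h(wv))\gtrsim\nn v_w^2$ and $\nn{I_h(wv)}_{1/w}\lesssim\nn v_w$. Take $v=R_hu-v_h$ and use Galerkin orthogonality.
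\end{proof}

From now on $\Lambda$ is fixed, and constants may depend on it.

\subsection{Regularity in boundary layers}

Choose a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
\[
\chi_r=\prod_i\chi(\ell_i/r),\qquad r_j=2^{-j},\qquad\vartheta_0=\chi_1,\qquad\vartheta_j=\chi_{r_j}-\chi_{r_{j-1}}\quad(j\ge1).
\]
On $\supp\vartheta_j$ we have $r_j\le\dist\lesssim r_j$, and $\dist\le4r_j$ if $j\ge1$. Given $g\in L^2(\Omega)$, let $z\in X$ solve
\begin{equation}\label{eq:dual}
a(z,v)=(g,v)\qquad(v\in X),
\end{equation}
and put $z_j=\vartheta_jz$. For $\vartheta\in C_0^\infty(\Omega)$, testing \eqref{eq:dual} with $\vartheta v$, $v\in C_0^\infty(\R^n)$, gives the following identity on $\R^n$:
\begin{equation}\label{eq:comm}
L(\vartheta z)=\vartheta g+\mathcal C_\vartheta z,\qquad
\mathcal C_\vartheta z(x)=z(x)L\vartheta(x)-\int(\vartheta(x)-\vartheta(y))(z(x)-z(y))J_x(dy).
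\end{equation}

\begin{lemma}\label{lem:reg}
For $\alpha\in(0,1)$ and $0<r\le1$,
\[
\|(1-\chi_r)z\|_a\lesssim r^{\alpha/2}\|g\|,\qquad\|L(\chi_rz)\|_{L^2(\R^n)}\lesssim r^{\alpha/2-\beta}\|g\|.
\]
Consequently $\|z_j\|_a\lesssim r_j^{\alpha/2}\|g\|$ and $\|Lz_j\|_{L^2(\R^n)}\lesssim r_j^{\alpha/2-\beta}\|g\|$.
\end{lemma}

\begin{proof}
In this proof we use the weights with $\theta=\alpha$ and all $\rho_i=r$. Since $W\lesssim V$, Lemma \ref{lem:coercive} gives $\nn z_W^2\lesssim(g,Wz)\lesssim\|g\|\nn z_W$. Thus $\nn z_W\lesssim\|g\|$.

The function $\chi_r$ is tame, and the set $\{y:\max_i|1-\nu_i|\le1/2\}$ is symmetric about $x$. So \eqref{eq:V} and \eqref{eq:tame} yield
\begin{equation}\label{eq:cut}
|L\chi_r(x)|+\int|\chi_r(x)-\chi_r(y)|^2J_x(dy)\lesssim V(x)\qquad(x\in\Omega_\rho).
\end{equation}
Hence $\nn{(1-\chi_r)z}_W\lesssim\nn z_W$. As $W\gtrsim r^{-\alpha}$ on the support of $(1-\chi_r)z$, the first estimate follows from \eqref{eq:loc}.

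By \eqref{eq:comm} and \eqref{eq:cut},
\[
|\mathcal C_{\chi_r}z(x)|\lesssim V(x)|z(x)|+\Big(V(x)\int_{\cN_x}|z(x)-z(y)|^2J_x(dy)\Big)^{1/2}+\int_{\cF_x}|z(y)|J_x(dy).
\]
The first two terms occur only where $d(x)\ge r/2$. There $V/W\lesssim r^{\alpha-2\beta}$, so their $L^2$ norms are $\lesssim r^{\alpha/2-\beta}\nn z_W$. For a far pair with $y\in\Omega$ we have $|x-y|>d(y)/2\ge r/2$, and hence $1/W(y)\lesssim|x-y|^\alpha$. The square of the third term is therefore at most a constant times
\[
\int_{|q|>r/2}|q|^\alpha J_0(dq)\int_{\cF_x}W(y)z(y)^2J_x(dy).
\]
The first factor is $\lesssim r^{\alpha-2\beta}$, since $\alpha<2\gamma$. By symmetry and \eqref{eq:V}, the integral of the second factor over $x\in\R^n$ is $\lesssim\int WVz^2$.
\end{proof}

The exponent $\kappa$ enters through the next lemma, in which a function is smoothed on a scale larger than the mesh size before it is interpolated.

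\begin{lemma}\label{lem:mollify}
Let $Z\in X$ with $LZ\in L^2(\R^n)$, and let $0<\eta\le1$ and $\delta=\eta^\kappa$. Suppose that the closed $\delta$-neighbourhood of $\supp Z$ lies in $\Omega$ and meets only elements of diameter at most $\eta$. Then some $Z_h\in X_h$, supported within distance $2\delta$ of $\supp Z$, satisfies
\[
\|Z-Z_h\|_a\lesssim\delta^\gamma\|LZ\|_{L^2(\R^n)}.
\]
\end{lemma}

\begin{proof}
Let $Z^\delta$ be a standard mollification of $Z$ with radius $\delta$ and Fourier multiplier $\varrho(\delta\xi)$. By \eqref{eq:symbol},
\[
|1-\varrho(\delta\xi)|^2\lesssim\delta^{2\gamma}m(\xi),\qquad|\xi|^2|\varrho(\delta\xi)|\lesssim\delta^{2\gamma-2}m(\xi).
\]
Thus $\|Z-Z^\delta\|_a\lesssim\delta^\gamma\|LZ\|$ and $\|D^2Z^\delta\|\lesssim\delta^{2\gamma-2}\|LZ\|$. For $Z_h=I_hZ^\delta$, \eqref{eq:interp0} gives $\|Z^\delta-Z_h\|_a\lesssim\eta^{2-\beta}\|D^2Z^\delta\|$. Since $\eta^{2-\beta}=\delta^{2-\gamma}$, the claim follows.
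\end{proof}

For graded meshes we need one more estimate.

\begin{lemma}\label{lem:H2}
Let $\beta=\gamma=s$, $2-2s<\alpha<1$ and $g\in H^1(\Omega)$. Then $z\in H_0^1(\Omega)$ and
\[
\|D^2z_j\|\lesssim r_j^{s+\alpha/2-2}\|g\|_{H^1(\Omega)}.
\]
\end{lemma}

\begin{proof}
Normalize $\|g\|_{H^1(\Omega)}=1$, and note that $m\approx|\xi|^{2s}$. Hardy's inequality gives $\|z_k\|\lesssim r_k^s\|z_k\|_a$. By Lemma \ref{lem:reg} and interpolation,
\begin{equation}\label{eq:zk}
|z_k|_{H^p(\R^n)}\lesssim r_k^{s+\alpha/2-p}\qquad(0\le p\le2s).
\end{equation}
Fix $p$ with $1<p<\min(s+\alpha/2,3-2s)$. Then $z=\sum_kz_k$ converges in $H^p(\R^n)$, so $z\in H_0^1(\Omega)$.

Fix $j$, put $r=r_j$, and use the scaled norms $\|v\|_{(t)}=\|(1+r^2|\xi|^2)^{t/2}\hat v\|$. Let $t=p-2+2s\in(2s-1,1)$. If $|D^k\vartheta|\lesssim r^{-k}$ for $0\le k\le2$, Minkowski's inequality gives
\[
\|\mathcal C_\vartheta v\|\lesssim\Big(r^{-2s}+\int\min(1,|q|/r)^{1+t}J_0(dq)\Big)\|v\|_{(t)}\lesssim r^{-2s}\|v\|_{(t)}.
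\]
Since $\partial\,\mathcal C_\vartheta v=\mathcal C_\vartheta\partial v+\mathcal C_{\partial\vartheta}v$, we also have $\|\mathcal C_{\vartheta_j}v\|_{(1)}\lesssim r^{-2s}\|v\|_{(t+1)}$. Interpolation yields $\|\mathcal C_{\vartheta_j}v\|_{(2-2s)}\lesssim r^{-2s}\|v\|_{(p)}$. With \eqref{eq:zk},
\[
\sum_{k\ge j-2}\|\mathcal C_{\vartheta_j}z_k\|_{(2-2s)}\lesssim r^{p-2s}\sum_{k\ge j-2}r_k^{s+\alpha/2-p}\lesssim r^{\alpha/2-s}.
\]
For $k\le j-3$, the supports of $\vartheta_j$ and $z_k$ are at least $r_k/2$ apart. Then $\mathcal C_{\vartheta_j}z_k=\vartheta_j\int_{|q|\ge r_k/2}z_k(\cdot+q)J_0(dq)$, and
\[
\sum_{k\le j-3}\|\mathcal C_{\vartheta_j}z_k\|_{(1)}\lesssim\sum_{k\le j-3}r_k^{-2s}\|z_k\|_{(1)}\lesssim\sum_{k\le j-3}r_k^{\alpha/2-s}\lesssim r^{\alpha/2-s}.
\]
Finally $\|\vartheta_jg\|_{(1)}\lesssim1$. So \eqref{eq:comm} gives $r^{2-2s}\|D^2z_j\|\lesssim\|Lz_j\|_{(2-2s)}\lesssim r^{\alpha/2-s}$.
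\end{proof}

\subsection{Error estimates}

We can now prove the upper bounds. In each theorem, the bound on $\Err$ follows from the bound on $u-R_hu$ by Lemma \ref{lem:reduce}. Its constant $C$ depends on $u$ but not on $h$ or on the temporal partition.

\begin{theorem}[General meshes]\label{thm:general}
Let $\Omega\subset\R^n$, $n\le3$, be a convex polytope, and let $L$ be as in Definition \ref{def:op}. On shape-regular meshes of class (U),
\[
\|u-R_hu\|\lesssim h^{2(2-\beta)/(2-\gamma)}\|D^2u\|_{L^\infty(\Omega)}\qquad(u\in Y^2).
\]
If the solution of the evolution problem lies in $H^1(0,T;Y^2)\cap H^2(0,T;X)$, then
\[
\Err\le C\big(h^{2(2-\beta)/(2-\gamma)}+\tau^2\big).
\]
\end{theorem}

\begin{proof}
Fix $\theta=\alpha\in(\beta,1)$ and put $e=u-R_hu$. Lemmas \ref{lem:interp} and \ref{lem:stable} and the bound $\int_\Omega W\lesssim1$ give
\begin{equation}\label{eq:primal}
\nn e_W\lesssim h^{2-\beta}\|D^2u\|_{L^\infty(\Omega)}.
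\end{equation}
Let $z$ solve \eqref{eq:dual} with $g=e$, and put $\delta=h^\kappa$. Let $r_*=r_{j_*}$ be the smallest of the $r_j$ that is at least $2\delta^{\gamma/\beta}$. Since $1-\beta+\gamma\ge\gamma/\beta\ge\kappa\gamma/\beta$, every $\rho_i$ is $\lesssim r_*$. Also $r_*\ge2\delta$.

For $j\le j_*$, approximate $z_j$ by Lemma \ref{lem:mollify} with $\eta=h$, and let $z_h$ be the sum of the approximations. The $j$-th error is supported where $d\lesssim r_j$, so $1/W\lesssim r_j^\theta$ there. The remainder $(1-\chi_{r_*})z$ is supported where $1/W\lesssim r_*^\theta$. By \eqref{eq:loc} and Lemma \ref{lem:reg},
\[
\nn{z-z_h}_{1/W}\lesssim\Big(\delta^\gamma\sum_{j\le j_*}r_j^{\theta-\beta}+r_*^\theta\Big)\|e\|\lesssim\delta^\gamma\|e\|,
\]
because $\theta>\beta$. Lemma \ref{lem:coercive} now gives $\|e\|^2=a(e,z-z_h)\lesssim\delta^\gamma\nn e_W\|e\|$. Insert \eqref{eq:primal} and use $\delta^\gamma h^{2-\beta}=\delta^2$.
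\end{proof}

Rescaling the axes changes only $K_1$ and $K_2$, so the unit square represents all rectangles. Its \emph{uniform triangulation} consists of congruent $h_1\times h_2$ rectangles, $h_1\approx h_2\approx h$, cut by parallel diagonals.

\begin{theorem}[Uniform meshes]\label{thm:uniform}
For the operator in \eqref{eq:sfde} on the uniformly triangulated square,
\[
\|u-R_hu\|\lesssim h^2\|u\|_{W^{4,\infty}(\Omega)}\qquad(u\in Y^4).
\]
If the solution lies in $H^1(0,T;Y^4)\cap H^2(0,T;X)$, then $\Err\le C(h^2+\tau^2)$.
\end{theorem}

\begin{proof}
Normalize $\|u\|_{W^{4,\infty}(\Omega)}=1$. Here $\sigma_i=\beta$ on the vertical sides and $\sigma_i=\gamma$ on the horizontal sides. Let $\phi_P$ be the hat function of an interior vertex $P$. We claim that
\begin{equation}\label{eq:residual}
|a(u-I_hu,\phi_P)|\lesssim h^4\sum_i\ell_i(P)^{-2\sigma_i}.
\end{equation}
We treat the $x_1$ part of $a$; the $x_2$ part is analogous. Place the origin at $P$ and put $G=(-\partial_1^2)^\beta\phi_P$. On each horizontal line, $\phi_P$ has a bounded number of slope jumps of size $O(1/h)$. Moreover $(-\partial_1^2)^\beta|x_1|$ is a multiple of $|x_1|^{1-2\beta}$. Hence $G$ is integrable, $G(-x)=G(x)$, $G$ vanishes for $|x_2|>h_2$, and
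\begin{equation}\label{eq:G}
\int_{|x_1|\le2h_1}|G|\,dx\lesssim h^{2-2\beta},\qquad|G(x)|\lesssim h|x_1|^{-1-2\beta}\quad(|x_1|\ge2h_1).
\end{equation}

Extend the mesh periodically to the plane and set $E(v)=\int_{\R^2}(v-I_hv)G$. If $v$ is a polynomial of degree at most two, then $v-I_hv$ is periodic. The periodization of $G$ is zero, because $\hat G=|\xi_1|^{2\beta}\hat\phi_P$ vanishes on the dual lattice: the symbol vanishes at the origin, and $\hat\phi_P$ vanishes at the other points since the hat functions sum to one. Thus $E(v)=0$. If $v$ is a homogeneous cubic, the integrand is odd, and it is integrable since $2\beta>1$. Again $E(v)=0$.

Let $\tilde u\in W^{4,\infty}(\R^2)$ be an extension of $u$ with comparable norm. Subtracting its cubic Taylor polynomial at $P$ leaves a function whose Hessian is $\lesssim\min(|x|^2,|x|)$. By \eqref{eq:G},
\[
|E(\tilde u)|\lesssim h^4h^{2-2\beta}+h^4\int_0^\infty\min(t^2,t)\,t^{-1-2\beta}dt\lesssim h^4.
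\]
The strip that supports $G$ leaves $\overline\Omega$ only through the vertical sides. By \eqref{eq:G}, the part of $E(\tilde u)$ beyond such a side $i$ is $O(h^4\ell_i(P)^{-2\beta})$. This bounds $\int_\Omega(u-I_hu)G$ and proves \eqref{eq:residual}.

Fix $\theta\in(\beta,1)$. For $v\in X$ we have
\begin{equation}\label{eq:whardy}
\int_\Omega W\ell_i^{-2\sigma_i}v^2\lesssim\nn v_W^2.
\end{equation}
Indeed, $\ell_i^{-2\sigma_i}\lesssim V$ where $\ell_i\ge\rho_i/4$. Where $\ell_i<\rho_i/4$, consider the normal jumps across side $i$ with length between $\ell_i$ and $2\ell_i$. They form near pairs, end outside $\Omega$, and have $J_x$-measure $\approx\ell_i^{-2\sigma_i}$.

Next, $\rho_i^\theta\lesssim h^{\sigma_i}$, because $\theta>\beta$ and $\beta(1-\beta+\gamma)\ge\gamma$. Therefore
\[
\int_\Omega\frac{(\ell_i+h)^{-2\sigma_i}}W\lesssim\int_0^1(t+h)^{-2\sigma_i}(t+\rho_i)^\theta dt\lesssim1+\rho_i^\theta h^{1-2\sigma_i}\lesssim1.
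\]
For $v\in X_h$, this bound, \eqref{eq:residual} and \eqref{eq:whardy} give
\[
|a(u-I_hu,v)|\lesssim h^2\sum_i\int_\Omega(\ell_i+h)^{-2\sigma_i}|v|\lesssim h^2\nn v_W.
\]
Since $W\lesssim V$, Lemma \ref{lem:stable} yields $\|R_hu-I_hu\|\lesssim\nn{R_hu-I_hu}_{1/W}\lesssim h^2$. Finally $\|u-I_hu\|\lesssim h^2$.
\end{proof}

\begin{remark}
The test solution $10e^{-t}(x_1-x_1^2)^2(x_2-x_2^2)^2$ of \cite{Yue} satisfies these assumptions. Theorem \ref{thm:uniform} covers both the uniform and the piecewise uniform temporal partitions used there.
\end{remark}

\begin{theorem}[Graded meshes]\label{thm:graded}
Let $\Omega\subset\R^n$, $n\le3$, be a convex polytope, let $\beta=\gamma=s\in(1/2,1)$, and let $\varepsilon>0$. Suppose that $u\in X$ solves \eqref{eq:dual} with $g\in H^1(\Omega)$. On shape-regular meshes of class (G),
\[
\|u-R_hu\|\lesssim h^{2-\varepsilon}\|g\|_{H^1(\Omega)}.
\]
If the solution of the evolution problem lies in $H^2(0,T;X)$ and $f-u_t\in H^1(0,T;H^1(\Omega))$, then $\Err\le C(h^{2-\varepsilon}+\tau^2)$.
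\end{theorem}

\begin{proof}
Take $\theta=1-s$, so that $W\approx d^{s-1}$. Choose $\alpha\in(2-2s,1)$ with $2\alpha\ge2-\varepsilon$. Put $e=u-R_hu$, and let $z$ solve \eqref{eq:dual} with right-hand side $e$.

The elements within distance $r_j$ of $\supp\vartheta_j$ have diameter at most $\eta_j=C_1hr_j^{1/2}$, for a fixed $C_1$. Let $j_*$ be the largest index with $\eta_j\le r_j/4$, so that $r_*=r_{j_*}\approx h^2$. For $j\le j_*$, approximate $\vartheta_ju$ by its nodal interpolant, and approximate $z_j$ by Lemma \ref{lem:mollify} with $\eta=\delta=\eta_j$. Both errors are supported where $d\approx r_j$. The remainders $(1-\chi_{r_*})u$ and $(1-\chi_{r_*})z$ are supported where $d\approx h^2$.

Let $z_h$ be the sum of the approximations to the $z_j$. Using \eqref{eq:interp0}, \eqref{eq:loc} and Lemmas \ref{lem:stable}--\ref{lem:H2}, we obtain
\begin{align*}
\nn e_{1/W}&\lesssim\Big(\sum_{j\le j_*}r_j^{(1-s)/2}\eta_j^{2-s}r_j^{s+\alpha/2-2}+h^{1-s+\alpha}\Big)\|g\|_{H^1(\Omega)}\lesssim h^{1-s+\alpha}\|g\|_{H^1(\Omega)},\\
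\nn{z-z_h}_W&\lesssim\Big(\sum_{j\le j_*}r_j^{(s-1)/2}\eta_j^sr_j^{\alpha/2-s}+h^{s-1+\alpha}\Big)\|e\|\lesssim h^{s-1+\alpha}\|e\|.
\end{align*}
In both lines the sum reduces to $\sum_{j\le j_*}r_j^{(\alpha-1)/2}\lesssim h^{\alpha-1}$. By Lemma \ref{lem:coercive}, $\|e\|^2=a(e,z-z_h)\lesssim h^{2\alpha}\|g\|_{H^1(\Omega)}\|e\|$.
\end{proof}

\begin{remark}
For $(-\Delta)^s$, $s>1/2$, on a convex polygon with $N_h\approx h^{-2}|\log h|$ unknowns, this is the rate $N_h^{-1+\varepsilon}$. Proposition 3.10 of \cite{BLN} gives $N_h^{-3/4}$ up to logarithms, for H\"older data on a larger class of domains. By Lemma \ref{lem:H2}, the assumptions on the evolution problem hold, for example, if $f=0$ and $u_0$ is a finite combination of eigenfunctions.
\end{remark}

\section{Locking meshes and sharpness results}

In this section $L$ is the operator in \eqref{eq:sfde}, $\beta>\gamma$ and $\Omega=(0,1)^2$. We build a mesh on which a discrete function can bend in $x_2$ only by oscillating in $x_1$, except along a few horizontal lines. Oscillation in $x_1$ has the higher energy cost. The Galerkin solution is therefore nearly affine in $x_2$ between those lines.

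\subsection{The test meshes}

\begin{example}\label{ex:mesh}
For integers $A,M\ge2$ put
\[
h=1/M,\qquad h_1=h/A,\qquad M_H=\lceil M^{1-\kappa}\rceil,\qquad H=M_Hh\in[h^\kappa,2h^\kappa].
\]
Choose a set $\mathcal J\subset\{0,\dots,M\}$ that contains $0$ and $M$ and has consecutive gaps in $[M_H,2M_H)$. Start from the uniform triangulation with vertices $(ih_1,jh)$. Whenever $i$ is odd and $j\notin\mathcal J$, move the vertex upward by $h/2$, keeping the connectivity. The lines $x_2=jh$, $j\in\mathcal J$, remain unions of edges, and they divide $\Omega$ into \emph{slabs}.

Every triangle has width $h_1$, height at most $3h/2$, and a vertical edge of length at least $h/2$. So for fixed $A$ these meshes are shape regular and quasi-uniform, with diameters comparable to $h$.
\end{example}

In the next two lemmas the constants are independent of $A$ and $M$. We abbreviate $\|u\|_3=\|u\|_{W^{3,\infty}(\Omega)}$.

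\begin{lemma}\label{lem:energy}
On these meshes, $\|u-R_hu\|_a\lesssim h^{2-\beta}\|u\|_3$ for $u\in Y^3$.
\end{lemma}

\begin{proof}
Let $\|u\|_3=1$. Let $u_H$ be affine in $x_2$ on each slab and agree with $u$ on the lines $x_2=jh$, $j\in\mathcal J$. Then $u_H\in H_0^1(\Omega)$, and
\[
|u-u_H|+|\partial_1(u-u_H)|\lesssim H^2,\qquad|\partial_2(u-u_H)|\lesssim H.
\]
On each slab, $\partial_2^2u_H=0$ and the other second derivatives are bounded. In the variables $(x_1/h_1,x_2/h)$ the triangles are shape regular uniformly in $A$. Hence $\zeta=u_H-I_hu_H$ satisfies
\[
|\zeta|\lesssim h_1h,\qquad|\partial_1\zeta|\lesssim h,\qquad|\partial_2\zeta|\lesssim h_1.
\]
H\"older's inequality in Fourier space gives $\|v\|_a\lesssim\|v\|^{1-\beta}\|\partial_1v\|^\beta+\|v\|^{1-\gamma}\|\partial_2v\|^\gamma$. Therefore
\[
\|u-R_hu\|_a\le\|u-I_hu_H\|_a\lesssim H^2+H^{2-\gamma}+h_1^{1-\beta}h+h_1h^{1-\gamma}\lesssim h^{2-\beta}.\qedhere
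\]
\end{proof}

\begin{lemma}\label{lem:rigid}
On these meshes, all $u\in Y^3$ and $v\in X_h$ satisfy
\[
\|\partial_2^2u\|_{L^2(\Omega)}\lesssim H^{-2}\|u-v\|+A^{-\beta}h^{\beta-2}\|u-v\|_a+(A^{-2}+H)\|u\|_3.
\]
\end{lemma}

\begin{proof}
Put $e=u-v$. A subscript $i$ denotes restriction to the line $x_1=ih_1$. For a family $F=(F_i)$ of functions on $(0,1)$ let
\[
[F]^2=h_1\sum_{i=1}^{AM-1}\int_0^1F_i^2\,dx_2.
\]
Since $\beta>1/2$, the oscillation of a function on an interval of length $h_1$ is at most $Ch_1^{\beta-1/2}$ times its $H^\beta$ seminorm on that interval. Apply this on horizontal lines, square, sum over the intervals and integrate in $x_2$. With $D_i=v_{i-1}-2v_i+v_{i+1}$, this gives
\begin{equation}\label{eq:lines}
[e]\lesssim\|e\|+h_1^\beta\|e\|_a,\qquad[D]\lesssim h_1^\beta\|e\|_a+h_1^2\|u\|_3.
\end{equation}

Let $y$ be a node of $v_i$ in the interior of a slab, and let $k_y$ be the jump of $v_i'$ at $y$. By construction, $(y-h/2,y+h/2)$ contains no other node of $v_i$ and no node of $v_{i\pm1}$. On this interval $D_i$ is piecewise linear with the single slope jump $-2k_y$. By scaling,
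\[
h^3k_y^2\lesssim\int_{y-h/2}^{y+h/2}D_i^2\,dx_2.
\]
For fixed $i$ these intervals are disjoint.

Let $Q$ be the orthogonal projection in $L^2(0,1)$ onto the complement of the functions that are affine on each slab. A slab has height less than $2H$ and contains fewer than $2M_H$ interior nodes of $v_i$. On it, $v_i$ differs from an affine function by at most $2H\sum|k_y|$. Summing over the slabs,
\[
\|Qv_i\|_{L^2(0,1)}^2\lesssim H^3M_H\sum_yk_y^2\lesssim(H/h)^4\int_0^1D_i^2\,dx_2.
\]
Thus $[Qv]\lesssim(H/h)^2[D]$.

On the other hand, Taylor expansion of $u_i$ to second order on each slab gives $H^2[\partial_2^2u]\lesssim[Qu]+H^3\|u\|_3$. Also $\|\partial_2^2u\|_{L^2(\Omega)}\lesssim[\partial_2^2u]+h_1\|u\|_3$. Since $[Qu]\le[e]+[Qv]$, we arrive at
\[
\|\partial_2^2u\|_{L^2(\Omega)}\lesssim H^{-2}[e]+h^{-2}[D]+H\|u\|_3.
\]
Insert \eqref{eq:lines} and use $H\ge h$.
\end{proof}

\subsection{The exact convergence order}

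\begin{theorem}[Locking]\label{thm:lock}
Consider \eqref{eq:sfde}--\eqref{eq:bc} on the unit square with $1/2<\gamma<\beta<1$, and the meshes of Example \ref{ex:mesh}.
\begin{itemize}
\item[(a)] For every nonzero $u\in Y^3$ there are $A$ and $c,C>0$ such that, for all large $M$,
\[
c\,h^{2(2-\beta)/(2-\gamma)}\le\|u-R_hu\|\le C\,h^{2(2-\beta)/(2-\gamma)}.
\]
\item[(b)] For every nonzero solution $u\in H^1(0,T;Y^3)\cap H^2(0,T;X)$ there are $A$ and $c,C>0$ such that, for all large $M$ and all temporal partitions with $\tau\le h$,
\[
c\,h^{2(2-\beta)/(2-\gamma)}\le\Err\le C\,h^{2(2-\beta)/(2-\gamma)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:general}. For the lower bounds, note that a function in $Y^3$ with $\partial_2^2u=0$ vanishes, because of the boundary condition.

(a) Lemmas \ref{lem:energy} and \ref{lem:rigid} give
\[
\|\partial_2^2u\|_{L^2(\Omega)}\le C_0H^{-2}\|u-R_hu\|+C_0(A^{-\beta}+H)\|u\|_3,
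\]
with $C_0$ independent of $A$ and $M$. Choose $A$, and then $M$, so large that the last term is at most half of the left side. The claim follows since $H\ge h^\kappa$.

(b) Apply Lemma \ref{lem:rigid} to $\bar u^k$ and $\bar U^k$, and use $\|\bar u^k-\bar U^k\|_a\le\|\bar u^k-R_h\bar u^k\|_a+\|\bar\Xi^k\|_a$. By Lemma \ref{lem:reduce} and Theorem \ref{thm:general}, $(\sum_k\tau_k\|\bar\Xi^k\|_a^2)^{1/2}=O(h^{2\kappa})$ for fixed $A$ and $u$. Together with Lemma \ref{lem:energy}, this yields
\[
\Big(\sum_k\tau_k\|\partial_2^2\bar u^k\|_{L^2(\Omega)}^2\Big)^{1/2}\le C_0H^{-2}\Err+C_0(A^{-\beta}+H)\max_t\|u(t)\|_3+C_{A,u}\,h^{2\kappa+\beta-2},
\]
where $C_0$ is again independent of $A$ and $M$. As $\tau\to0$, the left side tends to $\|\partial_2^2u\|_{L^2(\Omega\times(0,T))}>0$. The exponent $2\kappa+\beta-2$ equals $\kappa\gamma$ and is positive. Choose $A$ and then $M$ as in (a).
\end{proof}

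\section{Conclusion}

For smooth solutions of \eqref{eq:sfde}--\eqref{eq:bc}, the spatial order that linear elements guarantee on shape-regular meshes is exactly $2(2-\beta)/(2-\gamma)$. It equals two only when the two orders agree, and it approaches $4/3$ as $\beta\to1$ and $\gamma\to1/2$. Uniform triangulations of a rectangle keep order two, so convergence tests on them do not predict the behaviour on general meshes. For a single order, graded meshes recover order two up to $\varepsilon$ despite the boundary singularities. These statements concern the solution of \eqref{eq:scheme} itself, whether it is computed sequentially or in parallel in time.

The locking result is asymptotic and uses specially arranged meshes; it does not say that a typical unstructured mesh locks. We have not treated nonconvex domains, orders $2s\le1$, or solutions with boundary singularities when $\beta\ne\gamma$.

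\end{document}
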